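# The approximation threshold for sub-graphical models of nearly full treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the treewidth of a graphical model over a $k$-tree can be lowered by a constant $d$, in time polynomial in the number $n$ of variables, when $k$ is unbounded. A simplified model is scored by its *gain*, the amount by which it improves on the fully independent model in KL-divergence. Narasimhan and Bilmes [1] proposed optimizing over the sub $(k-d)$-trees. We show that the best such tree has gain within a factor $O(k^d)$ of the best triangulated subgraph of treewidth at most $k-d$, and that this factor is achievable in polynomial time with a KL-divergence oracle on cliques. We construct models on which every sub $(k-d)$-tree loses a factor $\Omega(k^d)$, although a triangulated subgraph of treewidth at most $k-d$ loses nothing. Our main result is that no other method improves the exponent. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$, no polynomial-time algorithm achieves a factor $k^{d-\varepsilon}$, for any fixed $d\ge1$ and $\varepsilon>0$. This holds for Gaussian models and for succinctly described binary models.

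## 1 Introduction and Preliminaries

A graphical model that is too wide for exact inference can be simplified by deleting edges. Greedy edge removal [2] does this without a guarantee of optimality. Narasimhan and Bilmes [1] proposed a dynamic program for finding the optimal sub $(k-d)$-tree of a $k$-tree, for constant $d$ and arbitrary $k$. Inference, however, only needs small treewidth, and [1, Section 2.1] names the subgraphs of treewidth $k-1$ as a natural class to optimize over. Inside a complete graph the distinction is harmless, since a graph of treewidth $t$ extends to a $t$-tree. Inside a $k$-tree the required edges may be missing. We ask how much the restriction to sub $(k-d)$-trees costs, and whether an efficient algorithm can avoid that cost.

We measure approximation by the gain over the independent model, as Karger and Srebro [3, 4] do. For a constant target treewidth $t$ they obtain the factor $8^t\,t!\,(t+1)!$. Exact optimization is polynomial for $t=1$ [5] and NP-hard for $t=2$ [4]. These results concern narrow approximations of arbitrary distributions. We know of no earlier approximation guarantee, or hardness of approximation, when a $k$-tree is supplied and only a constant amount of width must be removed.

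For every constant $d\geq 1$ we prove the following.

1. Sub $(k-d)$-trees come within a factor $\binom{k+1}{d}/(d+1)$ of the best triangulated subgraph of treewidth at most $k-d$ (Theorem 1).
2. This is tight for sub $(k-d)$-trees, up to a factor depending only on $d$ (Theorem 2).
3. No polynomial-time algorithm achieves $k^{d-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$ (Theorem 3). For binary variables this holds even if the triangulated output need not be a subgraph.

Thus, under this assumption, the class chosen in [1] has the best exponent available in polynomial time. We also determine the exponent when the algorithm is compared only with subgraphs of treewidth about $k-k^\beta$, for $0<\beta<1$. It is $d(1-\beta)$. Our proofs do not use the dynamic program of [1].

### 1.1 Notation and Terminology

Subgraphs are spanning, $n=|V(G)|$, and $[m]=\{1,\dots,m\}$. We write $S+v$ for $S\cup\{v\}$, and $N_H(A)$ for the set of vertices outside $A$ with an $H$-neighbor in $A$. Constants in $O(\cdot)$ may depend on $d$ and on other fixed parameters.

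An ordering of the vertices is *perfect* if the earlier neighbors $\mathrm{pa}(v)$ of each vertex $v$ form a clique. A $t$-*tree* is built from a $(t+1)$-clique by repeatedly joining a new vertex to a $t$-clique. A *sub $t$-tree* of $G$ is a subgraph that is a $t$-tree. We use these standard facts [6, 7].

- A graph is triangulated (has no chordless cycle of length at least 4) exactly when it has a perfect ordering. The ordering can be chosen to begin with any given clique.
- The treewidth of a triangulated graph is its largest clique size minus one.
- In a $t$-tree, every maximal clique has $t+1$ vertices and every separator has at least $t$.

Throughout, $G=(V,E)$ is a $k$-tree and $P$ is a distribution that factors over $G$. We take $P$ to be finite-valued or a nondegenerate Gaussian. For a triangulated graph $H$ on $V$, the distribution factoring over $H$ that minimizes $D(P\|\cdot)$ is $P_H=\prod_vP(x_v\mid x_{\mathrm{pa}(v)})$, for any perfect ordering. The product of the single-variable marginals is $P_\emptyset$.

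## 2 Gains, Separators and Target Cliques

### 2.1 The objective function

For $C\subseteq V$, let $\tau(C)$ be the KL-divergence from the marginal of $P$ on $C$ to the product of its single-variable marginals. As in [1], algorithms may obtain such divergences on cliques of $G$ from an oracle. The *gain* of a triangulated graph $H$ is

$$I(H)=D(P\|P_\emptyset)-D(P\|P_H)=\sum_v I(X_v;X_{\mathrm{pa}(v)})=\sum_v\big[\tau(\mathrm{pa}(v)+v)-\tau(\mathrm{pa}(v))\big].\tag{1}$$

Since $D(P\|P_H)=I(G)-I(H)$, maximizing the gain and minimizing the divergence have the same optimal solutions. Let $\mathrm{OPT}_s$ be the largest gain of a triangulated subgraph of $G$ with treewidth at most $s$.

### 2.2 Separators and $k$-trees

**Lemma 1.** *Let $x,y$ be non-adjacent vertices of a triangulated graph $H$. Their common neighbors form a clique. If $x,y\in S$, then at most one component $A$ of $H-S$ has $x,y\in N_H(A)$.*

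*Proof.* Two non-adjacent common neighbors give a chordless 4-cycle. Shortest $x$–$y$ paths through two different components also form a chordless cycle. $\square$

To *replace* a vertex $z$ of a $k$-clique $S$ in a $k$-tree, we join a new vertex $z'$ to $S$ and continue with the $k$-clique $(S\setminus\{z\})+z'$. The graph remains a $k$-tree, and $z$ remains in it.

**Lemma 2.** *A triangulated graph with $n_0$ vertices and treewidth at most $k$ is an induced subgraph of a $k$-tree with $O(kn_0)$ vertices, which can be built in time polynomial in $n_0$ and $k$.*

*Proof.* Start with a $(k+1)$-clique of auxiliary vertices and insert the original vertices in a perfect ordering. To insert $v$, take a $k$-clique containing $\mathrm{pa}(v)$, replace each of its other vertices by a new auxiliary vertex, and join $v$ to the result. $\square$

### 2.3 Distributions that count cliques

A *target system* in $G$ is a list of cliques $E_1,\dots,E_M$, each of size at least two, together with *tips* $u_j\in E_j$ that are distinct and pairwise non-adjacent in $G$. For a graph $H$ on $V$, let $\mathrm{val}(H)$ be the fraction of the targets $E_j$ that are cliques of $H$.

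The next lemma turns $\mathrm{val}$ into a gain. Its binary case adapts Srebro's use of weakly biased parities [4].

**Lemma 3.** *For every target system there are a strictly positive binary distribution and a nondegenerate Gaussian distribution, each with a description of size polynomial in $n$, that factor over every graph in which all targets are cliques. For each of them there is a $\lambda>0$ such that*

$$\left|\frac{I(H)}{\lambda M}-\mathrm{val}(H)\right|\le\frac1M.\tag{2}$$

*In the binary case, (2) holds for every triangulated graph $H$ on $V$. In the Gaussian case, it holds for every triangulated subgraph $H$ of $G$.*

*Proof.* Let $m(C)$ count the targets contained in $C$. Counting each target at its last vertex gives

$$\sum_v\big[m(\mathrm{pa}(v)+v)-m(\mathrm{pa}(v))\big]=M\,\mathrm{val}(H).$$

By (1), it suffices to make $\tau(C)$ close to $\lambda m(C)$.

*Binary case.* For $x\in\{\pm1\}^V$ write $\chi_S(x)=\prod_{v\in S}x_v$, and set

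$$P(x)=2^{-n}\prod_{j}\big(1+\theta\chi_{E_j}(x)\big),\qquad\theta=\frac1{36nM^3}.$$

In the expansion of the product, a set $\mathcal J\subseteq[M]$ contributes $\theta^{|\mathcal J|}\chi_S$, where $S$ is the symmetric difference of the targets indexed by $\mathcal J$. The tips in $S$ are exactly those indexed by $\mathcal J$. So these sets $S$ are distinct, and $|S|\ge2$ when $\mathcal J\neq\emptyset$. Hence $P$ is a distribution with uniform single-variable marginals.

Its marginal on $C$ is $2^{-|C|}(1+\varphi)$, where $\varphi$ is the sum of the terms with $\emptyset\ne S\subseteq C$. With expectations under the uniform measure,

$$\mathbb E\varphi=0,\qquad|\varphi|\le2\theta M,\qquad0\le\mathbb E\varphi^2-\theta^2m(C)\le\theta^4M^2 .$$

For $|z|\le\frac12$ we have $|(1+z)\ln(1+z)-z-z^2/2|\le|z|^3$. Therefore $\tau(C)=\mathbb E[(1+\varphi)\ln(1+\varphi)]$ is within $9\theta^3M^3$ of $\lambda m(C)$, where $\lambda=\theta^2/2$. The total error in (1) is at most $18n\theta^3M^3=\lambda$.

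*Gaussian case.* Let the variables other than tips be independent standard normals. Let each tip be the sum of the other variables in its target, plus independent normal noise of standard deviation $\sigma=(k+1)^{-n}$. A clique $C$ of $G$ contains at most one tip. If it contains none, then $\tau(C)=0$. If it contains $u_j$, then

$$\tau(C)=\tfrac12\ln\frac{|E_j|-1+\sigma^2}{|E_j\setminus C|+\sigma^2}.$$

With $\lambda=\ln(1/\sigma)$, this gives $0\le\tau(C)-\lambda m(C)\le\frac12\ln(k+1)$. The total error in (1) is at most $\lambda/2$. $\square$

In the binary model, $\tau(C)$ on a clique of $G$ equals $m(C)$ times $\frac12[(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)]$. So in both models the oracle's answers have closed forms, and it gives an algorithm no extra power.

## 3 Approximating optimal subgraphical models

The algorithm may use treewidth $t=k-d$. We compare it with $\mathrm{OPT}_{k-g}$, where $d\le g<k$. The basic case is $g=d$.

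### 3.1 What sub $(k-d)$-trees guarantee

We use the familiar fact that a union of color classes of a $k$-tree has small treewidth (see, for example, [8]).

**Theorem 1.** *Let $1\le d\le g<k$. Some sub $(k-d)$-tree $H$ of $G$ satisfies*

$$I(H)\ \ge\ \frac{\binom{g+1}{d}}{\binom{k+1}{d}}\ \mathrm{OPT}_{k-g}.$$

*For fixed $d$, such an $H$ can be found with polynomially many operations and oracle calls.*

*Proof.* Color $G$ properly with $k+1$ colors. For a set $T$ of $t+1$ colors, let $V_T$ be the set of vertices with those colors. Then $G[V_T]$ is a $t$-tree, because each vertex added in the construction of $G$ is joined to one vertex of every other color.

Extend $G[V_T]$ to a sub $t$-tree $H_T$ by joining each $v\notin V_T$ to a $t$-subset $C$ of $K\cap V_T$, for some maximal clique $K\ni v$ of $G$. Among these at most $n(t+1)$ candidates, choose $C$ to maximize $I(X_v;X_C)$. By (1), $H_T$ has the largest gain among all such extensions. The algorithm returns the best of the $\binom{k+1}{d}$ graphs $H_T$.

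Let $F$ attain $\mathrm{OPT}_{k-g}$, and let $\mathrm{pa}$ refer to a perfect ordering of $F$. Call $v$ *served* if $\mathrm{pa}(v)\subseteq V_T$. There is an extension $H'$ in which $\mathrm{pa}(v)+v$ is a clique for every served $v$. This is automatic for $v\in V_T$. For $v\notin V_T$, choose $K\supseteq\mathrm{pa}(v)+v$ and $C\supseteq\mathrm{pa}(v)$.

The distribution $\prod_{v\text{ served}}P(x_v\mid x_{\mathrm{pa}(v)})\prod_{v\text{ not served}}P(x_v)$ factors over $H'$, so it is no closer to $P$ than $P_{H'}$ is. Hence

$$I(H_T)\ge I(H')\ge\sum_{v\text{ served}}I(X_v;X_{\mathrm{pa}(v)}).$$

At least $g+1$ colors are absent from $\mathrm{pa}(v)$. A uniformly random $T$ therefore serves $v$ with probability at least $\binom{g+1}{d}/\binom{k+1}{d}$. Taking expectations proves the claim. $\square$

### 3.2 Models on which every sub $(k-d)$-tree is poor

A $t$-tree has no separator of size less than $t$. We use this to force it to give up $d$ vertices of a clique before it is determined which vertex a target will need.

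**Theorem 2.** *Fix $d\geq1$. For all sufficiently large $k$ and all $d\le g<k$, there is a $k$-tree $G$ with $k^{O(k)}$ vertices and a distribution $P$ factoring over it such that:*

1. *$D(P\|P_F)=0$ for a triangulated subgraph $F$ of treewidth at most $k-g$;*
2. *every sub $(k-d)$-tree $H$ of $G$ has $I(H)=O((g/k)^d)\cdot I(G)$, and $I(G)>0$.*

*The distribution may be taken to be binary or Gaussian.*

*Proof.* Put $a=2(d+1)^2(d+2)$, $m_0=\max(g+1,a)$ and $N=(k+1)^{d+3}$, and assume $k\ge a$.

*Construction.* We describe a random process. The graph $G$ contains the vertices created on all of its runs, with separate new vertices for each possible choice. A state is a $(k+1)$-clique $K$ with a subset $U$, initially empty. While $m=|K\setminus U|$ exceeds $m_0$, perform a *stage* consisting of two uniform choices.

1. Choose a set $Z\subseteq K\setminus U$ of size $2d+2$ and an index in $[N]$. Omit one vertex of $Z$ from $K$ and replace the other $2d+1$. This gives a $k$-clique $S=(K\setminus Z)\cup W$, where $W$ consists of $2d+1$ new vertices.
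2. Choose $x\in K\setminus(U\cup Z)$ and an index in $[N]$. Replace all vertices of $S$ outside $U+x$, and join one more new vertex to the result. This gives the next $K$, and $U+x$ is the next $U$.

The indices serve only to make copies. When $m=m_0$, take a vertex $u\in K\setminus U$ as a tip, with target $U+u$.

The *branch* of a choice is the set of vertices created for it and for all its continuations. Different branches at the same step are non-adjacent. They attach to the rest of $G$ only through $K$ (in step 1) or $S$ (in step 2). So we have a target system in a $k$-tree. Its $M\ge N$ targets are equally likely under the process.

*The graph $F$.* In every state, join each vertex of $K\setminus U$ to all of $U$. These vertices are new in that state, and $U$ is a clique of $F$ by induction. Thus $F$ is triangulated and contains every target as a clique. Its cliques have size at most $k+2-m_0\le k+1-g$.

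*Regular choices.* Fix a sub $t$-tree $H$. For each component $A$ of the subgraph that $H$ induces on a branch, $N_H(A)$ separates $A$ from the other branches at that step. Hence $|N_H(A)|\ge t$. Call a choice *regular* if all these sets $N_H(A)$ are cliques of $H$. By Lemma 1, at most $\binom{k+1}2$ choices at any step are irregular. So a run contains an irregular choice with probability at most $(k+1)^3/N=(k+1)^{-d}$.

Call a clique of $H$ *big* if it has at least $t$ vertices. A stage is *passed* if its first choice is regular and $U+x$ lies in a big clique of $H[S]$. If all choices on a run are regular and its target is a clique of $H$, then every stage is passed. Indeed, $U+x\subseteq N_H(A)$, where $A$ is the component containing the tip in the branch of step 2.

*The probability of passing.* Let $Y^*$ be the union of the sets $K\setminus Y$ over all big maximal cliques $Y$ of $H[K]$. If there is a big clique, a perfect ordering beginning with it shows that $H[K]$ has at most $d+2$ maximal cliques. Hence $|Y^*|\le(d+1)(d+2)$, and $Z$ meets $Y^*$ with probability at most $a/m$.

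Suppose that $Z\cap Y^*=\emptyset$, that the first choice is regular, and that $H[S]$ has a big clique. Each big clique of $H[S]$ omits at most $d$ vertices of $S$, so any two share a vertex of $W$. Their vertices in $W$ therefore lie in a single component $A$ of the branch. Their vertices in $K$ lie in $N_H(A)$, and hence in a single big maximal clique $Y$ of $H[K]$, which does not depend on $x$.

The set $K\setminus Y$ has at least $d$ vertices and avoids $Z$. Passing requires it to avoid $U+x$, which has probability at most $1-d/m$. So, whatever the earlier choices, the stage is passed with probability at most $1-(1-a/m)\,d/m$. It follows that

$$\mathrm{val}(H)\le(k+1)^{-d}+\prod_{m=m_0+1}^{k+1}e^{-d/m+ad/m^2}\le(k+1)^{-d}+\Big(\frac{e(m_0+1)}{k+2}\Big)^d=O\big((g/k)^d\big).$$

Lemma 3 now gives both statements. $\square$

### 3.3 No efficient algorithm has a better exponent

Theorem 2 leaves open that a different class of subgraphs could be searched efficiently with better results. We now rule this out.

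**Theorem 3.** *Fix $d\ge1$, $0\le\beta<1$ and $0<\varepsilon<d(1-\beta)$, and let $g=\max(d,\lceil k^\beta\rceil)$. Suppose a polynomial-time algorithm, given a model over a $k$-tree with $k$ sufficiently large, always returns a triangulated subgraph $H$ of treewidth at most $k-d$ with*

$$I(H)\ge k^{-d(1-\beta)+\varepsilon}\ \mathrm{OPT}_{k-g}.$$

*Then $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$. This holds if the inputs are restricted to either the Gaussian or the binary models of Lemma 3. For the binary models, it holds even if $H$ need not be a subgraph of $G$.*

We reduce from Label Cover. An instance is a bipartite graph with $J$ edges, an alphabet $[q]$, and a map $\pi_e:[q]\to[q]$ for each edge $e=(w,w')$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(w))=\ell(w')$. The PCP theorem [9] and parallel repetition [10] give the following.

> For every integer $\gamma\ge1$ there is a $q$ for which it is NP-hard to distinguish *yes-instances*, where some labeling satisfies every edge, from *no-instances*, where every labeling satisfies less than a $1/(64\gamma^2)$ fraction of the edges.

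A random labeling satisfies a $1/q$ fraction in expectation, so $q>64\gamma^2$. We compose copies of one instance along a tree of logarithmic depth. Halperin and Krauthgamer [11] used this general strategy for the group Steiner problem.

Each copy contains one $(k+1)$-clique for every edge of the instance, and $H$ must break all of them. A satisfying labeling lets these breaks share their cost. Without one, $H$ must either lose many targets or give up vertices of a large reservoir. The reservoir is needed to make room for the next copy, but each of its vertices is very likely to belong to the target.

#### The construction

An *option* is a pair $o=(e,i)$ with $e=(w,w')$ and $i\in[q]$. It *uses* the labels $(w,i)$ and $(w',\pi_e(i))$. Set $b=(2qJ+1)g+1$. The construction takes a number of rounds $L\geq1$ and a power of two $p$, subject to $2Lbp\le k$.

We need a family $\mathcal F$ of functions $[b]\to[p]$ whose values at any $d$ distinct points are independent and uniform. We use the standard one [12]. Take the polynomials of degree less than $d$ over the smallest field of characteristic two with at least $k$ elements, evaluate them at $b$ distinct points, and keep $\log_2p$ bits of each value. Counted with multiplicity, $k^d\le|\mathcal F|\le(2k)^d$.

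We again describe a random process, which maintains a clique $C$. Initially $C$ is the *reservoir* $Q_1\cup\dots\cup Q_L$, where the $Q_i$ are disjoint copies of $[b]\times[p]$. Round $i=1,\dots,L$ has four steps, and all choices are uniform.

1. Create $2k$ vertices, each joined to $C$. Choose one of them, $v$, and put $C'=C+v$.
2. For this $v$, create two *blocks* $B_o^0,B_o^1$ of $g$ vertices for each option $o$. Let $B$ be the union of all blocks, and make $C'\cup B$ a clique. For each edge $e$, let $B_e$ be the union of the blocks of its $q$ options. Create a set $R_e$ such that $K_e=C'\cup B_e\cup R_e$ has exactly $k+1$ vertices, and make $K_e$ a clique.
3. Choose an edge $e$, and do one of the following, each with probability $\frac12$.
   - *Label move.* Choose an endpoint $w$ of $e$ and $j\in[q]$. Let $C''$ consist of $C'$ and both blocks of every option that uses $(w,j)$.
   - *Edge move.* Independently for each option of $e$, choose one of its two blocks. Let $C''$ consist of $C'\cup R_e$ and the chosen blocks.
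4. Choose $f\in\mathcal F$. The next $C$ is $C''$ without the $b$ vertices $(s,f(s))$ of $Q_i$.

After round $L$, join a new tip $u$ to $C$. The target is $C+u$.

In each round we draw the random data for both moves, so that all runs are equally likely. Each outcome of a round gets its own new vertices for the later rounds, and each run gets its own tip.

Every round starts with $|C|\le k+1-b$. This holds initially, and it implies $|C'\cup B|\le k+1-g$. Both moves give $|C''|\le k+1$, so step 4 restores the bound.

Every vertex is therefore added by joining it to a clique of size at most $k$. Lemma 2 embeds the resulting graph in a $k$-tree $G$, in which the targets form a target system. For fixed $q$ and $d$, the construction takes time $k^{O(L)}$, and $M\ge k^d$. The quantity $\mathrm{val}(H)$ is the probability that the target of a run is a clique of $H$.

#### Yes-instances

**Lemma 4.** *For a yes-instance, $G$ has a triangulated subgraph $F$ of treewidth at most $k-g$ with $\mathrm{val}(F)\ge(1-\frac1{2q})^L$.*

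*Proof.* Let $\ell$ satisfy every edge. For $e=(w,w')$, *select* the option $o_e=(e,\ell(w))$. Selected options use only labels assigned by $\ell$. Call an outcome of a round *good* unless it makes a label move with $j=\ell(w)$. A round is good with probability $1-\frac1{2q}$.

We build $F$ along sequences of good outcomes, keeping $C$ a clique of $F$. Begin by making the reservoir a clique. In a round, join each of the $2k$ vertices $v$ to $C$, and do the following for each $v$.

- Let $B^\circ$ be the union of the blocks of the unselected options. Make $C'\cup B^\circ$ a clique.
- For each $e$, add $R_e$ so that $Z_e=C'\cup(B_e\cap B^\circ)\cup R_e$ is a clique.
- For each $e$, add the two selected blocks so that $Z_e\cup B^0_{o_e}$ and $Z_e\cup B^1_{o_e}$ are cliques.

After an edge move, $C''$ lies in one of these last two cliques. After a good label move, it lies in $C'\cup B^\circ$. So the next $C$ is a clique. After $L$ good rounds, join the tip to $C$. Leave all remaining vertices isolated.

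Each vertex was added by joining it to a clique, so $F$ is triangulated. All the cliques created have at most $k+1-g$ vertices. $\square$

#### No-instances

Fix a no-instance and a triangulated graph $H$ on $V$ of treewidth at most $k-d$. We do not assume that $H\subseteq G$. In the next two lemmas, adjacency refers to $H$.

During round $i$, the vertices of $Q_i\cup\dots\cup Q_L$ are *pending*, and the other vertices of $C$ or $C''$ are *settled*. Settled vertices are never removed, so they belong to the target. A pending vertex is *dead* in $C$ (or $C''$) if it is non-adjacent to a settled vertex of that set, and *live* otherwise. A dead vertex stays dead as long as it is pending.

A round is *damaging* if $C''$ contains two non-adjacent settled vertices, or if some vertex is live in $C$ and dead in $C''$.

**Lemma 5.** *Condition on any outcomes of the earlier rounds for which $C$ has fewer than $d$ dead vertices. Then the round is damaging with probability at least $\gamma/(2q)$.*

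*Proof.* Note that $\gamma/(2q)<1/16$. Suppose first that two live vertices of $C$ are non-adjacent. By Lemma 1 they have at most $k$ common neighbors. With probability at least $\frac12$, the vertex $v$ is not among these, and the round is damaging.

Now assume that the live vertices of $C$ are pairwise adjacent, and condition on $v$. Call an option *open* if some vertex of one of its blocks is non-adjacent to some vertex of the other. We distinguish two cases.

*At least half of the edges have no open option.* Let $e$ be such an edge. Removing the dead vertices of $C$ from $K_e$ leaves at least $k+2-d$ vertices, so two of them, $y$ and $z$, are non-adjacent. They do not lie in opposite blocks of one option. Hence an edge move at $e$ puts both in $C''$ with probability at least $\frac14$. They are not both pending, so in that event one is settled and the other is either settled or newly dead. The round is therefore damaging with probability at least $\frac12\cdot\frac12\cdot\frac14=\frac1{16}$.

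*More than half of the edges have an open option.* Let $\Lambda(w)$ be the set of $j$ for which an open option uses $(w,j)$. A label move with $j\in\Lambda(w)$ is damaging. So the round is damaging with probability at least $\mu/(4q)$, where $\mu$ is the average of $|\Lambda(w)|+|\Lambda(w')|$ over the edges $(w,w')$. It suffices to show that $\mu\ge2\gamma$.

Suppose $\mu<2\gamma$. By Markov's inequality, fewer than a quarter of the edges have $|\Lambda(w)|+|\Lambda(w')|\ge8\gamma$. So at least a quarter of the edges have an open option and satisfy $|\Lambda(w)|\,|\Lambda(w')|\le16\gamma^2$. Label each $w$ independently and uniformly from $\Lambda(w)$, or arbitrarily if this set is empty. Each of those edges is satisfied with probability at least $1/(16\gamma^2)$. Some labeling then satisfies at least a $1/(64\gamma^2)$ fraction of all edges, a contradiction. $\square$

**Lemma 6.** $\mathrm{val}(H)\le p^{-d}+2^de^{-\gamma L/(4q)}$.

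*Proof.* Say that a run *succeeds* if its target is a clique of $H$. Let $\delta_i$ be the number of vertices of $Q_i$ that are dead in $C''$ in round $i$, and let $\Delta=\sum_i\delta_i$. Every vertex that is ever dead is counted exactly once in $\Delta$. On a successful run, step 4 of round $i$ removes all $\delta_i$ of these vertices.

*Successful runs with $\Delta\ge d$.* Let $\xi_i=p^{\min(\delta_i,d)}$ if step 4 of round $i$ removes all $\delta_i$ vertices, and let $\xi_i=0$ otherwise. Any $j\le d$ given vertices of $Q_i$ are all removed with probability at most $p^{-j}$. So $\xi_i$ has conditional expectation at most 1 given everything before that step, and $\mathbb E\prod_i\xi_i\le1$. A successful run with $\Delta\ge d$ has $\prod_i\xi_i\ge p^d$. Such runs have total probability at most $p^{-d}$.

*Successful runs with $\Delta<d$.* Let $\eta_i=1$ if round $i$ is damaging or starts with at least $d$ dead vertices, and let $\eta_i=0$ otherwise. By Lemma 5, $\eta_i=1$ with conditional probability at least $\gamma/(2q)$ after any history. Thus

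$$\mathbb E\,2^{-\sum_i\eta_i}\le\Big(1-\frac{\gamma}{4q}\Big)^L\le e^{-\gamma L/(4q)}.$$

On a successful run with $\Delta<d$, no round starts with $d$ dead vertices, and every damaging round produces a new dead vertex. Hence $\sum_i\eta_i<d$. By Markov's inequality, this has probability at most $2^de^{-\gamma L/(4q)}$. $\square$

#### Choosing the parameters

*Proof of Theorem 3.* Fix integers $\gamma\ge16d/\varepsilon$ and $r\ge4d/\varepsilon$, and take the corresponding $q$. Small instances can be solved directly, so assume that $J$ is large. Set

$$k=J^r,\qquad L=\Big\lceil\frac{4qd}{\gamma}\ln k\Big\rceil,$$

and let $p$ be the largest power of two with $2Lbp\le k$. Since $b=O(Jk^\beta)$, we have $p=\Omega(k^{1-\beta-\varepsilon/(4d)}/\log k)$.

Build $G$ and the distribution of Lemma 3, run the algorithm, and compute $\mathrm{val}(H)$ for its output. This takes time $k^{O(L)}=J^{O(\log J)}$.

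For a yes-instance, Lemma 4 gives $\mathrm{val}(F)\ge e^{-L/q}\ge e^{-1}k^{-\varepsilon/4}$. By the algorithm's guarantee, inequality (2), and $M\ge k^d$,

$$\mathrm{val}(H)\ge k^{-d(1-\beta)+\varepsilon}\Big(\mathrm{val}(F)-\frac1M\Big)-\frac1M=\Omega\big(k^{-d(1-\beta)+3\varepsilon/4}\big).$$

For a no-instance, Lemma 6 gives

$$\mathrm{val}(H)\le p^{-d}+2^dk^{-d}=O\big(k^{-d(1-\beta)+\varepsilon/4}\log^dk\big).$$

For large $J$ these ranges are disjoint, so $\mathrm{val}(H)$ decides the instance. $\square$

With a constant number of rounds the reduction is polynomial. It then also applies to the divergence itself, which is the objective stated in [1].

**Corollary 1.** *Fix $d\ge1$ and $0<\varepsilon<\frac12$. For either kind of model in Lemma 3, with $k$ part of the input, it is NP-hard to distinguish $\mathrm{OPT}_{k-d}\ge(1-\varepsilon)I(G)$ from $\mathrm{OPT}_{k-d}\le\varepsilon I(G)$. Unless $\mathrm P=\mathrm{NP}$, the minimum of $D(P\|P_H)$ over triangulated subgraphs of treewidth at most $k-d$ has no polynomial-time constant-factor approximation.*

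*Proof.* Choose $\gamma$ so that $2^de^{-\gamma\varepsilon/4}\le\varepsilon/4$ and $64\gamma^2\ge2/\varepsilon$. Take $g=d$, $L=\lceil\varepsilon q\rceil$, $k=J^2$, and $p$ as large as allowed. The construction has polynomial size, and $p$ and $M$ tend to infinity with $J$.

For yes-instances, Lemma 4 gives $\mathrm{val}(F)\ge1-L/(2q)\ge1-3\varepsilon/4$. For no-instances, Lemma 6 gives $\mathrm{val}(H)\le\varepsilon/4+o(1)$ for every admissible $H$. By (2), $I(H)/I(G)=\mathrm{val}(H)+O(1/M)$, which proves the first claim. The minimum divergence is then at most $\varepsilon I(G)$ in one case and at least $(1-\varepsilon)I(G)$ in the other. Since $\varepsilon$ is arbitrary, the second claim follows. $\square$

## 4 Conclusions

For constant $d$, restricting attention to sub $(k-d)$-trees costs a worst-case factor $\Theta(k^d)$ in gain. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$, no polynomial-time method for choosing a triangulated subgraph improves this by a factor $k^\varepsilon$. The obstacle is combinatorial, since every clique divergence in the hard instances has a closed form.

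The lower bounds concern running time polynomial in $n$ for unbounded $k$, which is the setting of [1]. They do not apply to algorithms that are allowed time exponential in $k$. We leave open whether Theorem 3 holds under $\mathrm P\ne\mathrm{NP}$ alone, and whether the factor $k^\varepsilon$ can be removed.
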